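# Separate compression of covariate groups for bounds on probabilities of causation: the exact order of the width lost

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate information bottleneck forms strata for bounds on probabilities of causation by compressing each group of pre-treatment covariates on its own. The present paper determines the worst-case price of separate compression for the population bounds. Suppose that $G\ge2$ finitely valued groups and the response of a unit are independent given a latent profile with $R\ge2$ values, and that each group is reduced to $K$ levels. Up to factors that depend on $R$ alone, the width lost by the best levels in the worst population is

$$\min\Big\{1,\ \max_{1\le r\le R/2}\Big(\frac{(\log G)^r}{K}\Big)^{2/(R-r)}\Big\}.$$

The upper bound covers all bounds built from finitely many affine terms with values in $[-1,1]$. The lower bound already holds for the Tian–Pearl bounds on the probability of necessity and sufficiency. Guaranteeing a sufficiently small fixed loss therefore takes order $(\log G)^{\lfloor R/2\rfloor}$ levels per group, with no restriction on the sizes of the groups. A lottery over compressions, chosen without the outcome distributions, attains the same order in expectation. When each group has its own latent profile with $R$ values and the number of treatment values is unrestricted, the order becomes $\min\{1,\sqrt G\,K^{-2/(R-1)}\}$.

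## 1. Introduction

A treatment can raise the rate of recovery by ten percentage points because the treatment helps a tenth of the patients, or because the treatment helps three tenths and harms two tenths. The share of helped units is the probability of necessity and sufficiency (PNS). Experimental and observational data bound the PNS (Tian and Pearl, 2000), and covariates recorded before the treatment can tighten the bounds (Mueller, Li and Pearl, 2022).

Deja (2026) studied the tightening when many covariates have to be summarized. Every summary gives valid bounds, and a summary with 16 values that reads all covariates together can keep the PNS bounds exactly. The same paper proposed a second kind of summary, based on the multivariate information bottleneck (Friedman et al., 2001; Slonim, Friedman and Tishby, 2006). Each group of survey questions is reduced to a few levels, and the combinations of levels form the strata. The levels can be named and reported, and a group can be scored without the answers to the other groups. The evidence on the tightness of such strata is a simulation with two groups.

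Separate compression has a cost that joint compression avoids. The distinctions that matter within one group depend on the answers in the other groups, so the levels have to serve many possible contexts. The errors of the groups also accumulate. With $R$ latent profiles, $K$ levels and $G$ groups, the classical approximation bound for a convex function, applied once per group, gives a loss of order $GK^{-2/(R-1)}$. That bound asks for a number of levels that grows as a power of $G$.

The present paper finds the true worst-case order. The model is the latent profile model, in which the groups and the response are independent given one unobserved variable with $R$ values. For $G\ge2$ and $R\ge2$ put

$$\psi(G,K)=\min\Big\{1,\ \max_{1\le r\le R/2}\Big(\frac{(\log G)^r}{K}\Big)^{2/(R-r)}\Big\},\tag{1}$$

with the maximum over integers $r$. Four results follow. All four concern population bounds with finitely many affine terms in $[-1,1]$, and all constants depend on $R$.

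1. In every population of the model, some choice of $K$ levels per group loses a width of at most a constant times $\psi(G,K)$ (Theorem 1).
2. In some population with a binary treatment and a binary outcome, every choice of $K$ levels per group loses at least a constant times $\psi(G,K)$ of PNS width (Theorem 2).
3. The outcome distributions are not needed to choose the levels. A lottery based on the distributions of the groups given the latent profile attains the order $\psi(G,K)$ in expectation. A deterministic rule attains the same power of $\log G$ at a fixed loss (Proposition 3).
4. When each group has its own latent profile, the worst-case order is $\min\{1,\sqrt G\,K^{-2/(R-1)}\}$. The lower bound in this case uses a treatment with many values (Theorem 3).

A sufficiently small fixed loss thus costs $\lfloor R/2\rfloor\log_2\log G+O(1)$ bits per group in the worst case. The exponent counts disjoint pairs of latent profiles. Evidence about one pair can arrive at about $\log G$ different strengths, each of which has to be recorded, and the strengths for disjoint pairs can vary independently.

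## 2. Stratified bounds from combined data

The design and the notation follow Deja (2026). A unit is randomized, with known probabilities, to an arm that imposes a treatment or to an arm that lets the unit choose. The potential outcomes do not depend on the arm. The augmented outcome $V$ lists the arm, the treatment and the outcome, and $q_c$ is the distribution of $V$ at the covariate value $c$. The experimental probabilities $P(y_x\mid c)$ and the observational probabilities $P(x,y\mid c)$ are linear in $q_c$.

Throughout the paper, a bound functional is a pair $L=\max_i\ell_i$ and $U=\min_j u_j$ of valid bounds with finitely many affine terms. The terms take values in $[-1,1]$ on the distributions that a population can produce. The PNS bounds of Tian and Pearl (2000) are of this form:

$$\begin{aligned}
L&=\max\{0,\ P(y_x)-P(y_{x'}),\ P(y)-P(y_{x'}),\ P(y_x)-P(y)\},\\
U&=\min\{P(y_x),\ P(y'_{x'}),\ P(x,y)+P(x',y'),\\
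&\qquad\qquad P(y_x)-P(y_{x'})+P(x,y')+P(x',y)\}.
\end{aligned}$$

A stratifier $T$ is a possibly random function of the covariates $C$. The stratified bounds are $L_T=\sum_tP(t)L(q_t)$ and $U_T=\sum_tP(t)U(q_t)$, with $q_t$ the distribution of $V$ in stratum $t$. Jensen's inequality gives $L_T\le L_C$ and $U_C\le U_T$, and the *width lost* by $T$ is

$$(U_T-L_T)-(U_C-L_C).$$

Strata that share a binding lower term and a binding upper term can be merged without further loss (Deja, 2026, Proposition 2). For the PNS, the combinations of levels constructed below can therefore be merged into at most 16 strata.

## 3. Compression of one source and of many sources

For a single source the exponent of $K$ is classical. A convex Lipschitz function on a bounded set in $d$ dimensions is approximated by $K$ affine functions with an error of order $K^{-2/d}$ (Dudley, 1974; Bronshtein and Ivanov, 1975). Kartowsky and Tal (2019) established the optimal power $K^{-2/(R-1)}$ for the mutual information lost when the outputs of a channel with $R$ inputs are merged. Hirche and Winter (2026) bounded the alphabet needed to approximate the bottleneck function of one source. Whitmeyer (2026) described optimal summaries of one experiment through power diagrams.

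Many sources appear in decentralized detection, where Tsitsiklis (1988) studied error exponents for a growing number of identically distributed sensors. Logarithms arise when the distribution of a source may be chosen adversarially. For a binary target, Bhatt et al. (2021) showed that order $\log(1/I)$ levels suffice, and can be necessary, to keep a constant fraction of a small mutual information $I$. The same authors gave polylogarithmic upper bounds for larger alphabets. Pensia, Jog and Loh (2024) proved a corresponding inequality for the Hellinger distance. As a consequence, $K$-level messages raise the sample size $n$ of a test between two simple hypotheses by a factor of at most order $1+(\log n)/K$, and the factor can be attained.

The dyadic classes of likelihood ratios in Proposition 1, and the geometric scales in Theorem 2, adapt ideas of the last two papers. Keeping the bounds asks for more than keeping a fraction of each divergence, because the total additive loss over a fixed collection of different sources has to be small. Three other known devices enter the proofs. Lemma 1 is an affine-invariant form of Dudley's approximation argument, related to the change of variables of Minty (1962). The sum over groups uses the projection inequality of Hájek (1968). The use of one half of the data to localize the other half follows Le Cam (1974).

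## 4. Product stratification

### 4.1 Setting

The covariates $C=(C_1,\dots,C_G)$ consist of $G\ge2$ groups with finitely many values each. In the *latent profile model* (Lazarsfeld and Henry, 1968), a variable $Z\in\{1,\dots,R\}$, $R\ge2$, makes $C_1,\dots,C_G$ and the response conditionally independent. The response comprises the choice and the potential outcomes of the unit. The groups may have different distributions. The simulated populations of Deja (2026) belong to the model once all their latent variables are collected in $Z$.

A *product stratifier* is $T=(T_1,\dots,T_G)$, where $T_g$ is drawn from a kernel $P(t_g\mid c_g)$, independently across groups given $C$. The values of $T_g$ are the *levels* of group $g$. The notation $a\lesssim b$ means that $a$ is at most $b$ times a constant that depends on $R$ alone, and $a\asymp b$ means $a\lesssim b\lesssim a$.

The likelihood vector of a value $c$ of group $g$ is $\lambda_g(c)=(P(C_g=c\mid Z=z))_{z\le R}$. The likelihood vector $\Lambda(c)$ of a combination of values is the coordinatewise product of the vectors of the groups, and $\circ$ denotes that product. A *payoff function* and its *value* are

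$$F(w)=\max_{f\in\mathcal F}\langle f,w\rangle,\qquad \mathrm{Val}_F(C)=\sum_cF(\Lambda(c)),$$

with $\mathcal F\subset[0,1]^R$ compact. The components of a product stratifier are again independent given $Z$, so $\mathrm{Val}_F(T)$ is defined in the same way.

Let $q^z$ be the distribution of $V$ in profile $z$, so that $q_c=\sum_zP(z\mid c)q^z$. Take one payoff vector $f_z=P(z)\,[\ell_i(q^z)-u_j(q^z)+2]/4$ for every pair of terms $(i,j)$. Then

$$(U_T-L_T)-(U_C-L_C)=4\,[\mathrm{Val}_F(C)-\mathrm{Val}_F(T)].\tag{2}$$

Two profiles are compared through the triangular discrimination

$$D_g(z,z')=\sum_c\frac{(\lambda_{g,z}(c)-\lambda_{g,z'}(c))^2}{\lambda_{g,z}(c)+\lambda_{g,z'}(c)}\le2,$$

with $0/0=0$. Merging values cannot increase $D_g$. The discrimination lies between the squared Hellinger distance $\sum_c(\sqrt{\lambda_{g,z}}-\sqrt{\lambda_{g,z'}})^2$ and twice that quantity. Hellinger affinities multiply over independent groups, so every set of groups satisfies

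$$\sum_c\min\{\Lambda_z(c),\Lambda_{z'}(c)\}\le\exp\Big(-\tfrac14\sum_gD_g(z,z')\Big).\tag{3}$$

### 4.2 The scales of one group

Fix a partition of the profiles into $r$ *blocks*, and put $r_0=\min\{r,\lfloor R/2\rfloor\}$. The index $g$ is dropped when one group is in view. For a block $A$, let $\lambda_A$ be the restriction of $\lambda$ to $A$, and let $o_A$ be the uniform probability vector on $A$. Define

$$m_A(c)=\sum_{z\in A}\lambda_z(c),\qquad p_A(c)=\frac{\lambda_A(c)}{m_A(c)},\qquad \alpha^2=\frac1G+\sum_A\sum_cm_A(c)\,|p_A(c)-o_A|^2,$$

with $p_A=o_A$ where $m_A=0$. Since $|p_A-o_A|^2\le\sum_{z<z'\text{ in }A}(p_z-p_{z'})^2$,

$$\alpha^2\le\frac1G+\sum_A\ \sum_{z<z'\text{ in }A}D(z,z').\tag{4}$$

If a coordinate of $p_A(c)$ is at most $1/(2R)$, then $|p_A(c)-o_A|\ge1/(2R)$, and therefore

$$m_A(c)\le4R^2\,m_A(c)\,|p_A(c)-o_A|^2.\tag{5}$$

**Proposition 1 (Scales of a group).** *For every block $A$ with at least two profiles, let $\phi_A$ be a function on the values of the group with $0\le\phi_A\le\sqrt G$ and $\sum_cm_A\phi_A^2\le1$. The values can be divided into $\lesssim(\log G)^{r_0}$ pieces with three properties.*

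1. *On a piece, each $m_A$ is positive throughout or zero throughout.*
2. *There are functions $s_A\ge\phi_A$, constant on every piece, with $\sum_cm_As_A^2\lesssim1$.*
3. *For every partition that refines the pieces, the discrimination $D'$ of the compressed group satisfies, for all $z$ and $z'$,*

$$D'(z,z')\ge\frac{D(z,z')}8-\frac{\alpha^2}{128R^4}.\tag{6}$$

*Proof.* Put $\kappa=1/(256R^6)$. For a pair of profiles write

$$w=\lambda_z+\lambda_{z'},\qquad t=\frac{\lambda_z-\lambda_{z'}}w,\qquad \tau^2=D(z,z')+\frac1G,$$

so that $D(z,z')=\sum_cwt^2$. Let $A$ and $A'$ be the blocks of $z$ and $z'$. Call the pair *linked* at $c$ if $|t|\le1/2$ and $w>\kappa\max\{m_A,m_{A'}\}$. Both likelihoods of a linked pair are at least $w/4$, so $m_A$ and $m_{A'}$ differ by a factor of at most $4/\kappa$.

At each $c$, join the linked pairs and the pairs within a block. A connected component $B$ of the resulting graph is a union of blocks, so at most $r_0$ components have two or more profiles. The mass $m_B=\sum_{z\in B}\lambda_z$ satisfies $m_B\lesssim m_A$ for every block in $B$, and $m_B\lesssim w$ for every linked pair in $B$.

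For a component with two or more profiles, let $s_B(c)$ be the least power of two that is at least $1$, at least every $\phi_A(c)$ with $A\subset B$, and at least $|t|/\tau$ for every linked pair in $B$. Then $s_B\le2\sqrt G$, so $s_B$ has $\lesssim\log G$ possible values. The comparisons of masses, together with $\sum_cm_A\phi_A^2\le1$ and $\sum_cwt^2/\tau^2\le1$, give

$$\sum_c\sum_Bm_Bs_B^2\le M$$

for a constant $M\ge1$ that depends on $R$. Put $s_A=s_B$ for $A\subset B$, and put $\theta=\sqrt{\kappa/M}$.

Give every pair a label at $c$. If $|t|>1/2$, the label is the sign of $t$. If the pair is linked and $|t|>\theta\tau s_B$, the label is the sign of $t$ together with $\lfloor\log_2(\tau s_B/|t|)\rfloor$. Otherwise the label is blank. The number of possible labels depends on $R$ alone.

Two values belong to the same piece when the values have the same links, the same blocks of zero mass, the same numbers $s_B$ and the same labels. The count of pieces and the first two properties follow.

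For the third property, fix a pair. On a piece with a nonblank label, $t$ has one sign and varies by a factor of at most two. Merging the piece leaves the contribution $(\sum wt)^2/\sum w\ge\frac14\sum wt^2$.

The blank values at which the pair is linked contribute at most $\theta^2\tau^2M=\kappa\tau^2$ to $D(z,z')$. At any other blank value with $w>0$, one of the two blocks satisfies $w\le\kappa m_A$, and $p_A$ then has a coordinate of at most $\kappa$. By (5), such values contribute at most $4R^2\kappa\alpha^2$ in total. Hence

$$D'\ge\tfrac14\,(D-\kappa\tau^2-4R^2\kappa\alpha^2)\ge\tfrac18D-2R^2\kappa\alpha^2,$$

which is (6). Refining the pieces cannot lower $D'$. $\square$

Proposition 1 is the only source of logarithms of $G$ in the upper bound. Linked profiles share one scale, and a profile that stands alone needs no scale. At most $\lfloor R/2\rfloor$ scales are therefore recorded, although all $\binom R2$ discriminations are protected.

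### 4.3 Levels within a scale

For a function $\xi$ of the values of a group, write $\Delta\xi=\xi(c)-\xi(c')$.

**Lemma 1 (Division of a bounded pairing).** *Let $\xi$ and $\zeta$ map a finite set into $\mathbb R^d$, $d<R$, with $|\langle\Delta\xi,\Delta\zeta\rangle|\le B$ for all pairs of elements. For $0<\theta\le1$, the set can be divided into $\lesssim\theta^{-d/2}$ parts within which $\langle\Delta\xi,\Delta\zeta\rangle\le\theta B$.*

*Proof.* The case $d=0$ is trivial. Translate the points $(\xi,\zeta)\in\mathbb R^{2d}$ so that one point is the origin. Among the points, choose a basis of their span with the largest volume. By Cramer's rule, every point has coordinates in $[-1,1]$ in that basis.

By polarization, the matrix of the quadratic form $\langle\xi,\zeta\rangle$ in the basis has entries of size at most $3B/2$, and hence eigenvalues of size at most $3dB$. The form vanishes on the subspace $\xi=0$, of codimension at most $d$, so at most $d$ eigenvalues are positive.

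Project the coordinate vectors onto the span of the eigenvectors with positive eigenvalues. The projections lie in a ball of radius $\sqrt{2d}$. Cubes of diameter $\sqrt{\theta/(3d)}$ divide the ball into $\lesssim\theta^{-d/2}$ parts with the required property. $\square$

A payoff function is *separated* if the function is a sum over the blocks of functions $F_A(w)=\max_{f\in\mathcal F_A}\langle f,w_A\rangle$ with $\mathcal F_A\subset[0,1]^A$.

A separated function is *$\rho$-split* if one block $A$ is the disjoint union of nonempty sets $A_1$ and $A_2$, and $F_A$ is itself a sum of two such maxima. The payoffs of the $i$th maximum have to lie in $[0,1]$ on $A_i$ and in $[0,\delta]$ on $A\setminus A_i$, where $\delta=\rho^{2R}$. The maxima, one per ordinary block and two for a split block, are the *summands* of the function.

**Proposition 2 (Compression of a set of groups).** *Let $H$ be a set of groups, $N=\sum_{g\in H}\alpha_g^2$ and $0<\eta\le1$. For a separated payoff function, the groups of $H$ can be compressed deterministically into*

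$$\lesssim(\log G)^{r_0}\,\eta^{-(R-r)/2}$$

*levels each, so that every group satisfies (6) and the value of the groups of $H$ falls by $\lesssim\eta(\sqrt N+N)$. If the function is $\rho$-split with $\rho\le1/(2R)$ and $\eta\le\rho^{2R}$, the bound on the number of levels improves by the factor $\rho^{1/2}$.*

*Proof.* The groups are compressed one at a time, in an order chosen in Step 4.

*Step 1: expected payoffs.* At a given stage, fix for every summand a maximizing payoff vector at every combination of the current values of the groups of $H$. Consider an uncompressed group $g$ and a summand of block $A$. For $z\in A$, let $\gamma_z(c)$ be the expected $z$th coordinate of the maximizing vector when group $g$ is set to $c$ and the other groups are drawn under profile $z$. The summand contributes $\sum_c\langle\lambda_A(c),\gamma(c)\rangle$ to the value, and maximality gives

$$\langle\lambda_A(c),\ \gamma(c)-\gamma(c')\rangle\ge0\qquad\text{for all }c,c'.\tag{7}$$

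Let $\omega_z\in\{1,\delta\}$ be the upper limit of the $z$th payoff of the summand, and let $\bar\gamma_z$ be the mean of $\gamma_z(C_g)$ under $z$. Let $v_g$ be the sum of $\mathrm{Var}_z(\gamma_z(C_g))/\omega_z^2$ over all summands and their profiles.

Under $z$ the groups are independent. The variables $\gamma_z(C_g)-\bar\gamma_z$ of different groups are therefore projections of one payoff, of variance at most $\omega_z^2/4$, onto orthogonal subspaces. Every profile occurs in at most two summands, so Bessel's inequality gives

$$\sum_gv_g\le R.\tag{8}$$

*Step 2: pieces.* Fix $g$ and put $\sigma^2=v_g+\alpha^2$. Let $e_A(c)\le1$ be the largest of the numbers $|\gamma_z(c)-\bar\gamma_z|/\omega_z$ over the summands and profiles of block $A$. Where all coordinates of $p_A$ exceed $1/(2R)$, the inequality $m_A\le2R\lambda_z$ holds for every $z\in A$. Elsewhere (5) applies. Hence

$$\sum_cm_Ae_A^2\le2Rv_g+4R^2\alpha^2\le4R^2\sigma^2.\tag{9}$$

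Proposition 1 therefore applies with $\phi_A=\max\{|p_A-o_A|/\alpha,\ e_A/\sigma\}/(3R)$. On a piece,

$$|p_A-o_A|\le a:=3R\alpha s_A,\qquad e_A\le b:=3R\sigma s_A.$$

Let $\gamma_A$ be the sum of the vectors $\gamma$ over the summands of $A$. On a piece with $m_A>0$, put $Q_A(c,c')=\langle\Delta\gamma_A,\Delta p_A\rangle$, which is nonnegative by (7).

Suppose that the piece is divided into levels, and choose a representative $c^*$ in every level. Using the payoff vectors of $c^*$ for the whole level, and applying (7) at $c^*$, shows that the value falls by at most

$$\sum_A\sum_c\langle\lambda_A(c),\ \gamma_A(c)-\gamma_A(c^*)\rangle\le\sum_A\sum_cm_A(c)\,Q_A(c,c^*).\tag{10}$$

Blocks with zero mass or a single profile contribute nothing. If $Q_A\lesssim\eta ab$ within every level for the other blocks, the second property of Proposition 1 bounds (10) by a constant times $\eta\alpha\sigma$.

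*Step 3: levels.* Put $d=|A|-1$. The coordinates of $\Delta p_A$ sum to zero, so for any $z_0\in A$,

$$Q_A=\sum_{z\in A\setminus\{z_0\}}\Delta(\gamma_{A,z}-\gamma_{A,z_0})\,\Delta p_z.\tag{11}$$

The right side is a pairing in $d$ dimensions of size $\lesssim ab$. Lemma 1 gives $\lesssim\eta^{-d/2}$ parts with $Q_A\lesssim\eta ab$. Intersecting the divisions of all blocks gives $\lesssim\eta^{-(R-r)/2}$ levels per piece.

For a split block, let $n_i(c)=\sum_{z\in A_i}p_z(c)$. Divide the piece into the values with $n_1<\rho$, the values with $n_2<\rho$, and the rest.

If a value with $n_1<\rho$ occurs, then $a\ge1/(2R)$. Choose $z_0\in A_2$ and $z_1\in A_1$. Among the values with $n_1<\rho$, the term of $z_1$ in (11) has size $\lesssim\rho b\lesssim\rho ab$. Apply Lemma 1 separately to that term and to the sum of the other $d-1$ terms. The result is $\lesssim(\rho/\eta)^{1/2}\eta^{-(d-1)/2}=\rho^{1/2}\eta^{-d/2}$ parts. The values with $n_2<\rho$ are treated in the same way.

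On the rest, let $\gamma^i$ belong to the $i$th summand and put $\tilde p=p_A/n_i$. The pairing $\langle\Delta\gamma^i,\Delta p_A\rangle$ is the sum of $\langle\Delta\gamma^i,p_A(c)\rangle$ and $\langle-\Delta\gamma^i,p_A(c')\rangle$. Both numbers are nonnegative by (7), and dividing the numbers by $n_i(c)\le1$ and $n_i(c')\le1$ cannot decrease either. Hence

$$\langle\Delta\gamma^i,\Delta p_A\rangle\le\langle\Delta\gamma^i,\Delta\tilde p\rangle,\qquad|\Delta\tilde p|\lesssim a/\rho^2.\tag{12}$$

The coordinates outside $A_i$ contribute $\lesssim\delta ab/\rho^2$ to the larger pairing, because $|\Delta\gamma^i_z|\le2\delta b$ there. The coordinates of $\tilde p$ in $A_i$ sum to one, so their contribution is a pairing in $|A_i|-1$ dimensions of size $\lesssim ab/\rho^2$.

Lemma 1 with $\theta=\delta$, used for $i=1$ and for $i=2$, gives $\lesssim\delta^{-(d-1)/2}$ parts on which $0\le Q_A\lesssim\delta ab/\rho^2$. A further application to (11), with $\theta=\eta\rho^2/\delta\le1$, gives $Q_A\lesssim\eta ab$. The total number of parts is at most a constant times

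$$\delta^{-(d-1)/2}\Big(\frac\delta{\rho^2\eta}\Big)^{d/2}=\rho^{R-d}\eta^{-d/2}\le\rho^{1/2}\eta^{-d/2}.$$

*Step 4: order of the groups.* Let $N'$ be the sum of $\alpha_g^2$ over the uncompressed groups of $H$. By (8), some uncompressed group has $v_g\le R\alpha_g^2/N'$. Compress that group next. The loss is at most a constant times

$$\eta\alpha_g\sigma_g\le\eta\Big(\sqrt R\,\frac{\alpha_g^2}{\sqrt{N'}}+\alpha_g^2\Big)\le\eta\Big(2\sqrt R\,\Big[\sqrt{N'}-\sqrt{N'-\alpha_g^2}\Big]+\alpha_g^2\Big).$$

The sum over the stages telescopes to $\eta(2\sqrt{RN}+N)$. $\square$

Inequality (8) removes the factor $G$ of the naive bound. A group can be costly to compress only to the extent that the group moves the expected payoff, and independent groups share a bounded total variance.

### 4.4 The width lost by $K$ levels per group

**Theorem 1 (Upper bound).** *In the latent profile model with $R\ge2$ profiles and $G\ge2$ groups, let $F$ be a payoff function and $K\ge1$. A deterministic product stratifier with at most $K$ levels per group satisfies*

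$$\mathrm{Val}_F(C)-\mathrm{Val}_F(T)\lesssim\psi(G,K).$$

*In particular, for every bound functional with finitely many affine terms in $[-1,1]$, some such stratifier loses a width of $\lesssim\psi(G,K)$.*

*Proof.* Let $0<\varepsilon\le\varepsilon_0$, with $\varepsilon_0\le1/2$ a small constant that depends on $R$. The proof first reaches a loss of $\lesssim\varepsilon$ and then chooses $\varepsilon$.

*Step 1: blocks.* Put $D_+=\sum_gD_g$ and $\Theta=64\log(1/\varepsilon)$. The blocks are the connected components of the graph that joins two profiles when $D_+\le\Theta$. Let $\Gamma\in[1,\Theta]$ be the least threshold of at least one that gives the same components.

The square root of the sum of the squared Hellinger distances obeys the triangle inequality, so $D_+\le2R^2\Gamma$ within a block. By (4), $\sum_g\alpha_g^2\le2R^4\Gamma$. After any compression that satisfies (6), every set $H$ of groups therefore has

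$$\sum_{g\in H}D'_g(z,z')\ge\frac18\sum_{g\in H}D_g(z,z')-\frac\Gamma{64}.\tag{13}$$

*Step 2: separation of the payoff function.* Put $F^*(w)=\sum_AF(w_A)$, with $w_A$ extended by zeros. Subadditivity gives $F\le F^*$. Payoffs lie in $[0,1]$, so comparison with the block of the largest coordinate of $w$ gives

$$F^*(w)-F(w)\le\sum_{z,z'\text{ in different blocks}}\min\{w_z,w_{z'}\}.$$

For profiles in different blocks, (13) gives $\sum_gD'_g\ge\Theta/16$. By (3), $\mathrm{Val}_{F^*}(T)\le\mathrm{Val}_F(T)+R^2\varepsilon$. A loss of $\lesssim\varepsilon$ for the separated function $F^*$ is therefore enough.

Put $\eta=\varepsilon/\Gamma$, and let $\Gamma_0$ be a large constant that depends on $R$. If $\Gamma\le\Gamma_0$, apply Proposition 2 to all groups. The loss is $\lesssim\eta\Gamma=\varepsilon$, and the number of levels is

$$\lesssim(\log G)^{r_0}\,\varepsilon^{-(R-r)/2}.\tag{14}$$

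*Step 3: the case $\Gamma>\Gamma_0$.* By the minimality of $\Gamma$, some block $A$ is the disjoint union of nonempty sets $A_1$ and $A_2$ with $D_+\ge\Gamma$ for all pairs across the two sets.

Assign the groups to two halves by independent fair coins. For a pair across the two sets, the sum of $D_g$ over one half has mean $D_+/2$ and variance at most $D_+/2$. By Chebyshev's inequality, the sum deviates by more than $D_+/4$ with probability at most $8/\Gamma$. For $\Gamma_0\ge8R^2$, some assignment therefore gives both halves a sum of at least $\Gamma/4$ for every such pair. By (13), the sums remain at least $\Gamma/64$ after compression.

Compress the first half with the second half held fixed, and then compress the second half with the compressed first half held fixed. In either pass, the half under compression faces the payoff function

$$w\longmapsto\sum_{c'}F^*(w\circ\Lambda(c')),$$

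where $c'$ runs over the current values of the fixed half. A sum of maxima is a maximum over sums of payoff vectors, and $\sum_{c'}\Lambda_z(c')=1$, so the function is separated.

In the term of block $A$, sort the values $c'$ by whether the most likely profile of $A$ lies in $A_1$ or in $A_2$, with ties broken in a fixed way. The sorting gives two summands. The payoff of the $i$th summand at a profile $z\in A\setminus A_i$ is at most the probability under $z$ of selecting $A_i$. By (3), that probability is at most $Re^{-\Gamma/256}$.

Put $\rho=\Gamma^{-R}$. For large $\Gamma_0$, both $\rho\le1/(2R)$ and $Re^{-\Gamma/256}\le\rho^{2R}$ hold, so the function is $\rho$-split. For small $\varepsilon_0$, also $\eta\le\varepsilon\le\Theta^{-2R^2}\le\rho^{2R}$. Proposition 2 gives a loss of $\lesssim\varepsilon$ in each pass. The count (14) holds again, because

$$\rho^{1/2}\eta^{-(R-r)/2}=\Gamma^{-r/2}\varepsilon^{-(R-r)/2}.$$

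*Step 4: choice of $\varepsilon$.* For $r>R/2$, the expression in (14) is at most its value at $r=\lfloor R/2\rfloor$. In all cases the number of levels is thus at most $M_0\max_{1\le r\le R/2}(\log G)^r\varepsilon^{-(R-r)/2}$, with a constant $M_0\ge1$. The choice

$$\varepsilon=M_0^2\max_{1\le r\le R/2}\big((\log G)^r/K\big)^{2/(R-r)}$$

makes the number at most $K$. If the choice exceeds $\varepsilon_0$, then $\psi(G,K)\gtrsim1$, and the trivial bound $R$ on the loss suffices. The statement on the width follows from (2). $\square$

The proof distinguishes three kinds of pairs of profiles. Close pairs need precise levels. Distant pairs only need to remain distinguishable. Pairs at an intermediate distance raise the precision needed inside a block, and the split of Step 3 recovers the extra levels.

### 4.5 Populations that attain the loss

**Theorem 2 (Lower bound).** *For all $R\ge2$, $G\ge2$ and $K\ge1$, the latent profile model contains a population with finitely valued groups, a binary treatment and a binary outcome in which every product stratifier with at most $K$ levels per group loses $\gtrsim\psi(G,K)$ of the width of the Tian–Pearl PNS bounds. The stratifier may be stochastic and may be chosen with full knowledge of the population.*

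*Proof.* Fix an integer $r$ that attains the maximum in (1). The construction uses continuous covariates, which are rounded at the end.

*Step 1: the population.* Give the $R$ profiles equal probabilities, and divide the profiles into blocks $A_1,\dots,A_r$ with at least two members each. In every block, one profile consists of hurt units, whose outcome occurs only without the treatment. The other $d_k=|A_k|-1$ profiles consist of helped units. All units choose their treatment by a fair coin. The lower PNS bound is then $(P(y_x)-P(y_{x'}))_+$.

The first group reveals the index $k$ of the block and a vector $\zeta\in[0,2]^{A_k}$. Under $z\in A_k$, the vector has density $\zeta_z$ relative to the uniform distribution.

The other $G'=G-1$ groups have a common distribution given the profile. Put $J=1+\lfloor\log_{64}G'\rfloor\asymp\log G$. A group takes a null value or a value $(j,\xi)$, with $j\in\{0,\dots,J-1\}^r$ and $\xi=(\xi^1,\dots,\xi^r)$. Let $\nu$ be the distribution under which the $\xi^k$ are independent and uniform on $\{\xi^k\in\mathbb R^{d_k}:1\le|\xi^k|\le2\}$. Under the hurt profile of block $k$, the group has the distribution

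$$\mu_k(j,d\xi)=\frac{64^{j_k}}{G'J^r}\,\nu(d\xi),$$

with the remaining probability on the null value. Under a helped profile $z$ of block $k$, the density relative to $\mu_k$ is $1+h^k_z$, where

$$h^k(j,\xi)=\beta\,8^{-j_k}\xi^k,\qquad\beta=\frac1{10R},$$

and $h^k=0$ at the null value. Under $\mu_k$ the vector $h^k$ has mean zero, $|h^k|\le2\beta$ and $E|h^k|^2\le4\beta^2/G'$.

*Step 2: from width to squared error.* Leaving the first group uncompressed can only reduce the loss. With $\zeta$ uniform and $\zeta_0$ the coordinate of the hurt profile, put

$$\Phi_k(w)=E\Big(\sum_{z\text{ helped}}\zeta_zw_z-\zeta_0\Big)_+,\qquad w\in[0,\infty)^{d_k}.$$

Then

$$L_C=\frac1R\sum_kE_{\mu_k}\,\Phi_k\Big(\prod_{g\ge2}\big(1+h^k(C_g)\big)\Big),$$

where the product is coordinatewise and the groups are independent with distribution $\mu_k$. Compressing group $g$ replaces $h^k(C_g)$ by $\bar h^k(T_g)=E_{\mu_k}[h^k(C_g)\mid T_g]$.

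The function $\Phi_k$ is convex. When $w\in[0,2]^{d_k}$ and all helped coordinates of $\zeta$ are at most $1/R$, integration over $\zeta_0$ gives $(\sum_z\zeta_zw_z)^2/4$. On the cube $[0,2]^{d_k}$, the function $\Phi_k$ is therefore a convex function plus a positive definite quadratic form that depends on $R$ and $d_k$ only.

Compress the groups $2,\dots,G$ in turn, and let $\Pi$ be the product of the current factors of the groups other than $g$. Every coordinate of $\Pi$ has mean one and variance at most $e^{4\beta^2}-1\le8\beta^2$. By Chebyshev's inequality, all coordinates lie in $[1/2,3/2]$ with probability at least $1/2$. On that event, $\Pi\circ(1+h^k)$ stays in the cube. The product $\Pi$ is independent of group $g$, so the conditional Jensen inequality shows that compressing group $g$ lowers the bound by at least a constant times

$$\mathcal E_g=\sum_kE_{\mu_k}\big|h^k(C_g)-\bar h^k(T_g)\big|^2.$$

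*Step 3: one level serves one vector of scales.* Write $\bar h^k(t)=\beta b^k_t$ for level $t$. The weights $64^{j_k}$ cancel the squared scales, so

$$\mathcal E_g\ge\frac{\beta^2}{G'J^r}\sum_j\int\min_t\sum_k\big|\xi^k-8^{j_k}b_t^k\big|^2\,\nu(d\xi).$$

Say that $t$ serves $j$ if $1/2\le8^{j_k}|b^k_t|\le5/2$ for all $k$. A level serves at most one $j$. When $t$ does not serve $j$, the inner sum is at least $1/4$.

Let $K_j$ levels serve $j$, so that $\sum_jK_j\le K$. The distribution $\nu$ has a bounded density on $\mathbb R^{R-r}$. Consequently $K_j$ balls, with radius a small constant times $(1+K_j)^{-1/(R-r)}$, cover at most half of $\nu$. The $j$th integral is thus $\gtrsim(1+K_j)^{-2/(R-r)}$. Convexity in $K_j$ gives

$$\mathcal E_g\gtrsim\frac1{G'}\Big(1+\frac K{J^r}\Big)^{-2/(R-r)}.$$

Summing over the $G'$ groups yields $L_C-L_T\gtrsim\psi(G,K)$, and $U_T-U_C$ is nonnegative.

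*Step 4: rounding.* Round $\zeta$ and $\xi$ to a fine grid. The rounded groups have finitely many values and remain independent given $Z$. Every product stratifier of the rounded groups is a product stratifier of the original groups. The densities $\zeta_z$ and $1+h_z^k$ are uniformly close to their averages over the cells of the grid, so the lower bound with all rounded covariates tends to $L_C$. A sufficiently fine grid keeps half of the loss. $\square$

**Corollary 1 (Number of levels).** *For $G\ge2$ and positive $\varepsilon$ below a constant that depends on $R$, the least number of levels per group that allows a loss of PNS width of at most $\varepsilon$ in every population of the latent profile model is*

$$K\asymp\varepsilon^{-(R-1)/2}\log G+\varepsilon^{-\lceil R/2\rceil/2}(\log G)^{\lfloor R/2\rfloor}.$$

*Proof.* Theorems 1 and 2 give $K\asymp\max_{1\le r\le R/2}(\log G)^r\varepsilon^{-(R-r)/2}$. The terms form a geometric sequence in $r$, so the maximum lies at one of the two ends. $\square$

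### 4.6 Levels chosen without the outcome

The stratifier of Theorem 1 depends on the payoff function, and hence on the outcome distributions. The dependence can be removed.

**Proposition 3 (Outcome-blind levels).** *In the latent profile model, fix the likelihood vectors of the groups.*

1. *For every $K$, a probability distribution over deterministic product stratifiers with at most $K$ levels per group has an expected loss of value of $\lesssim\psi(G,K)$ for every payoff function.*
2. *For $0<\varepsilon\le1/2$, one deterministic product stratifier with $\lesssim(\log G)^{\lfloor R/2\rfloor}\,(\varepsilon^{-1}\log(1/\varepsilon))^{R-1}$ levels per group loses $\lesssim\varepsilon$ for every payoff function.*

*Proof.* There are finitely many deterministic product stratifiers with $K$ levels. The payoff functions form a convex set, and the loss is linear in the payoff function. The vectors that list the losses of all stratifiers therefore form a convex set. By Theorem 1, the set misses the open orthant in which all losses exceed the bound of the theorem. A separating hyperplane has a nonnegative normal, and the normalized normal is the required distribution.

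For the second statement, take the blocks of Step 1 of Theorem 1 and put $\eta=\varepsilon/\Theta$. In every group, apply Proposition 1 with $\phi_A=|p_A-o_A|/\alpha$. Divide every piece by a grid into $\lesssim\eta^{-(R-r)}$ levels within which $|\Delta p_A|\le\eta\alpha s_A$. The construction uses no payoff function.

Given $F$, pass to $F^*$ as in Step 2 of Theorem 1. Account for the groups in the order of Step 4 of Proposition 2. At each stage, the value of block $A$ is a convex, positively homogeneous function of the likelihood vector of the current group, with subgradient $\gamma_A(c)$ at $p_A(c)$ wherever $m_A(c)>0$. Let $\bar p_A$ be the $m_A$-weighted mean of $p_A$ in the level of $c$. The loss of the stage is at most

$$\sum_A\sum_cm_A\,\langle\gamma_A-\bar\gamma_A,\ p_A-\bar p_A\rangle\lesssim\eta\alpha\sum_{|A|\ge2}\sum_cm_Ae_As_A\lesssim\eta\alpha\sigma,$$

by the Cauchy–Schwarz inequality and (9). The same telescoping sum gives a total of $\lesssim\eta\Gamma\le\varepsilon$. $\square$

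Proposition 3 also concerns statistical experiments in general. By the randomization criterion, the deficiency of one experiment relative to another, measured in total variation, is the largest loss of Bayes value over priors and utilities in $[0,1]$ (Le Cam, 1964; Torgersen, 1991). Consider $G$ independent sources on $R$ hypotheses that send $K$-level messages and share a lottery with the receiver. By the first statement and Theorem 2, the smallest attainable deficiency has the worst-case order $\psi(G,K)$.

### 4.7 One latent profile per group

In the two-group example of Deja (2026), the groups measure different traits. The extension to many groups gives every group a profile $Z_g\in\{1,\dots,R\}$, with an arbitrary joint distribution of $\mathbf Z=(Z_1,\dots,Z_G)$. Given $\mathbf Z$, the groups and the response are independent, and the distribution of $C_g$ depends on $Z_g$ alone.

**Theorem 3 (Separate latent profiles).** *In the model with one profile per group, every population and every bound functional with finitely many affine terms in $[-1,1]$ admit a product stratifier with at most $K$ levels per group that loses a width of*

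$$\lesssim\min\{1,\ \sqrt G\,K^{-2/(R-1)}\}.$$

*For all $G$ and $K$, some population with sufficiently many treatment values and some such functional force a loss of the same order on every product stratifier with at most $K$ levels per group.*

*Proof.* *Upper bound.* As in (2), the width lost is four times the fall of $\sum_c\max_f\sum_{\mathbf z}P(\mathbf z,c)f_{\mathbf z}$, with payoffs in $[0,1]$. Compress one group at a time. At each stage, fix maximizing payoff vectors and put

$$\gamma_z(c)=\sum_{\mathbf z:\,z_g=z}P(\mathbf z)\,E_{\mathbf z}\big[f_{\mathbf z}\text{ with group }g\text{ set to }c\big]\in[0,1].$$

Inequality (7) holds with a single block. Put $v_g=\sum_z\mathrm{Var}_z(\gamma_z(C_g))$. Jensen's inequality, followed by Bessel's inequality under each $\mathbf z$, gives $\sum_gv_g\le1/4$.

Let $\eta\le G^{-1/2}$, $\sigma^2=v_g+1/G$, $m=\sum_z\lambda_z$ and $p=\lambda/m$, discarding values with $m=0$. Let $s(c)\ge1$ be the least power of two with $\sum_zp_z(\gamma_z-\bar\gamma_z)^2\le\sigma^2s^2$. Then $\sum_cms^2\le R+4$ and $s\le2/\eta$.

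Sort the values by $s$ and by a largest coordinate $z_0$ of $p$. Put $\tilde p=p/p_{z_0}$ and $\eta_s=\eta\sqrt s\le\sqrt2$. As in (12), $\langle\Delta\gamma,\Delta p\rangle\le\sum_{z\ne z_0}\Delta\gamma_z\,\Delta\tilde p_z$.

Treat each $z\ne z_0$ separately. On a layer $4^{-i-1}<\tilde p_z\le4^{-i}$ with $i\ge0$ and $2^{-i}\ge\eta_s$, the definition of $s$ gives $|\Delta\gamma_z\,\Delta\tilde p_z|\lesssim\sigma s2^{-i}$. Lemma 1 divides the layer into $\lesssim(2^{-i}/\eta_s)^{1/2}$ parts on which the product is $\lesssim\eta_s\sigma s$. Below the last layer, the product is at most $\eta_s^2\le\eta_s\sigma s$ without any division. Each coordinate thus needs $\lesssim\eta_s^{-1/2}$ parts.

The number of levels is $\lesssim\sum_s\eta_s^{-(R-1)/2}\lesssim\eta^{-(R-1)/2}$. By (10), the loss is $\lesssim\eta\sigma\sum_cms^{3/2}\lesssim\eta\sigma$. When $n$ groups remain, one of the groups has $v_g\le1/(4n)$ and hence $\sigma\le2/\sqrt n$. The total loss is therefore $\lesssim\eta\sqrt G$. Take $\eta$ to be a large constant times $K^{-2/(R-1)}$. If that choice exceeds $G^{-1/2}$, the claim is trivial.

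*Lower bound.* Let the $Z_g$ be independent and uniform. Let $C_g$ be a vector $h_g$ in the ball of radius $1/2$ of $\{h\in\mathbb R^R:\sum_zh_z=0\}$. Given $Z_g=z$, the vector has density $1+h_z$ relative to the uniform distribution on the ball. Below, $E$ treats all $h_g$ and $Z_g$ as independent and uniform.

Put $I=E[(1+h_{g,Z_g})\log(1+h_{g,Z_g})]\in[0,1]$ and $W=12\sqrt G$. Define a convex function $\chi$ by $\chi(0)=\chi'(0)=0$ and

$$\chi''(t)=\frac{\mathbf 1\{|\log t-GI|\le W/2\}}{Wt},$$

so that $0\le\chi'\le1$. Consider the value $E\,\chi\big(\prod_g(1+h_{g,Z_g})\big)$. Compression replaces $h_g$ by $\bar h_g=E[h_g\mid T_g]$. The volume argument of Theorem 2 gives $\mathcal E_g:=E|h_g-\bar h_g|^2/R\gtrsim K^{-2/(R-1)}$.

Compress the groups in turn, and consider a stage $g$ with $\sum_{g'<g}\mathcal E_{g'}\le\sqrt G$. Let $\Pi$ be the product of the other current factors. Under the distribution with density $\Pi$, the variable $\log\Pi$ is a sum of independent terms of size at most one. An uncompressed term has mean $I$. A compressed term has a mean in $[I-\mathcal E_{g'},I]$, because $(t\log t)''\le2$ on $[1/2,3/2]$. Chebyshev's inequality therefore gives

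$$E\big[\Pi\,\mathbf 1\{|\log\Pi-GI|\le4\sqrt G\}\big]\ge\tfrac34.$$

On the indicated event, $t\mapsto\chi(\Pi t)$ has a second derivative of at least $2\Pi/(3W)$ on $[1/2,3/2]$. The stage thus loses at least $\mathcal E_g/(4W)$. No stage gains, so the total loss is at least

$$\frac{\min\{\sqrt G,\ \sum_g\mathcal E_g\}}{48\sqrt G}\gtrsim\min\{1,\ \sqrt G\,K^{-2/(R-1)}\}.$$

To express the value as a causal bound, put $t_{\mathbf z}=R^GP(\mathbf z\mid c)$. The value is the expectation of the convex function $R^{-G}\sum_{\mathbf z}\chi(t_{\mathbf z})$ of the posterior. The tangent at a posterior with coordinates $t^*$ is $\sum_{\mathbf z}P(\mathbf z\mid c)f_{\mathbf z}$, where

$$f_{\mathbf z}=\chi'(t^*_{\mathbf z})+R^{-G}\sum_{\mathbf z'}\big[\chi(t^*_{\mathbf z'})-t^*_{\mathbf z'}\chi'(t^*_{\mathbf z'})\big]\in[-1,1].$$

The maximum of finitely many tangents $f^j$ approximates the convex function uniformly to any accuracy. Let treatment $x_j$ produce the outcome with probability $(1+f^j_{\mathbf z})/2$ given $\mathbf z$, and let all units choose $x_1$. The sharp lower bound on the probability that some treatment produces the outcome is then $\max_jP(y_{x_j}\mid c)$. That bound loses half of the value, up to the error of approximation. Rounding as in Theorem 2 makes the groups finite. $\square$

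## 5. Discussion

### 5.1 Reading of the results

Joint and separate compression already differ with two groups. Sixteen jointly formed strata keep the PNS bounds exactly, whereas product strata with $G=2$ lose order $K^{-2/(R-1)}$ in the worst case. No fixed number of levels per group is always lossless. Theorem 2 applies to all encoders, including every solution of the multivariate bottleneck with at most $K$ levels per group.

With many groups the first cases of (1) are as follows, each truncated at one.

| Latent profiles | Worst-case order of the width lost |
|---|---|
| $R=2$ | $(\log G/K)^2$ |
| $R=3$ | $\log G/K$ |
| $R=4$ | $(\log G/K)^{2/3}+(\log G)^2/K$ |
| $R=5$ | $(\log G/K)^{1/2}+((\log G)^2/K)^{2/3}$ |

The second term first appears with four profiles, so the case of two hypotheses gives no sign of the term. A level that mixes strong and weak evidence about a pair dilutes the strong evidence. With two disjoint pairs, the level has to match the strength of the evidence for both pairs, because the encoder does not know which pair the other groups will leave undecided.

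The two models separate repeated measurement from measurement of different traits. When all groups measure one profile, a small fixed loss needs $(\log G)^{\lfloor R/2\rfloor}$ levels. When every group measures its own profile, Theorem 3 gives $G^{(R-1)/4}$ levels over all bound functionals, the square root of the number obtained by adding the single-group bounds.

### 5.2 Limitations

The theorems concern population bounds, and the constructions use the true likelihood vectors. Levels built from estimated likelihoods still give valid population bounds (Deja, 2026, Proposition 1), but the additional width due to estimation is not analyzed. Tightness is proved only under the stated conditional independence.

The constants depend on $R$ and have not been optimized, so the orders give no numerical recommendation for a small survey. The populations of Theorem 2 have groups with many values and evidence on many scales, and a particular population may need far fewer levels.

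The construction of Proposition 2 evaluates an optimal decision rule over all groups, and no bound on the running time is claimed. The paper does not show that maximizing the bottleneck objective attains the order of Theorem 1. Two further questions remain open: whether the lottery of Proposition 3 can be removed at the exact rate, and whether the lower bound of Theorem 3 holds for a binary treatment.

## 6. Conclusions

In the latent profile model with a fixed number $R$ of profiles, the worst-case width lost by the best separate compression of $G\ge2$ groups into $K$ levels has the order $\psi(G,K)$. The order does not depend on the sizes of the groups, and the binary PNS already attains the order. At a sufficiently small fixed loss, each further disjoint pair of latent profiles multiplies the worst-case number of levels by a factor of order $\log G$.
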